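\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\var}{var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of the Square-Root Rate for\\ Dyadic 20 Questions Target Localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A uniformly distributed target is estimated from $n$ noisy answers to non-adaptive questions about its binary digits. Variani, Lahouel, Bar-Hen and Jedynak showed that the logarithm of the mean squared error is of order $-\sqrt n$, both for their efficient policies and for their explicit Aurelian policy. A shorter proof is given here. Its lower bound counts only the digits that are never queried, so it requires no analysis of the noisy answers. The proof also gives the exact constant for efficient policies, $\sqrt{2C\ln4}$, where $C$ is the Chernoff information of the channel. This sharpens the original constant when $C<\ln2$ and corrects it when $C>\ln2$.
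\end{abstract}

\section{Introduction}

Suppose that a target $X$ is drawn uniformly from $[0,1]$ and that we may ask $n$ questions, all chosen in advance, of the form ``is the $k$-th binary digit of $X$ equal to one?'' With truthful answers, one question for each of the first $n$ digits gives the mean squared error $4^{-n}/12$. With noisy answers, these dyadic questions remain natural for the entropy loss \cite{JFS}. For the squared loss, however, the leading digits have to be repeated, and fewer digits can be reached. How fast can the error then decrease?

Variani, Lahouel, Bar-Hen and Jedynak \cite{VLBJ} found that
\begin{equation}\label{eq:order}
\ln E[(X-\hat X_n)^2]=-\Theta(\sqrt n).
\end{equation}
Their main result has two halves: a lower bound for the policies they call efficient (their Theorem~2) and an upper bound for the Aurelian policy (their Theorem~3). Chung, Sadler, Zheng and Hero \cite{CSZH} revisited this repetition scheme for the binary symmetric channel. They showed that non-adaptive questions built from block codes achieve an error exponentially small in $n$, so (\ref{eq:order}) is specific to dyadic questions.

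Most of the work in \cite{VLBJ} goes into the lower bound. A recursion on the posterior bounds the error on each digit in terms of a second channel constant $B$. Efficient policies are then shown to have no gaps and nearly constant decrements. From this, the depth and the number of repetitions of the first digit are bounded, and the errors are summed.

Our observation is that the queried digits can be dropped from the lower bound altogether. A single exchange of one question shows that an efficient policy stops at depth at most $1+\sqrt{2Cn/\ln4}$. The variance of the digits beyond that depth already matches the upper bound, including the constant in the exponent. The posterior recursion, the constant $B$, the no-gap property and the bound on the first digit are then unnecessary.

The ingredients that remain all appear in \cite{VLBJ}, and are proved again below. They are the decomposition over digits with its unqueried tail, the staircase allocation, and the exchange move. The last is the usual marginal argument of discrete allocation \cite{Fox}. The whole proof occupies Sections~\ref{app:dist}--\ref{app:upper}.

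\section{Transmission Model}

We use the model of \cite{VLBJ}. Write $X=\sum_{k\ge1}2^{-k}X_k$, where the $X_k$ are independent fair bits. Asking for bit $k$ amounts to sending $X_k$ through a memoryless channel. On input $i\in\{0,1\}$, the output has density $f_i$ with respect to a fixed measure, which may be a counting measure. A \emph{policy with budget $n$} is a sequence $t=(t_1,t_2,\dots)$ of non-negative integers with $\sum_kt_k\le n$, where bit $k$ is sent $t_k$ times.

The Chernoff information $C$ of the channel is given by
\[
e^{-C}=\min_{0\le s\le1}\phi(s),\qquad \phi(s)=\int_{\{f_0f_1>0\}}f_0^{1-s}f_1^{s}.
\]
The minimum exists because $\phi$ is continuous, by dominated convergence. We assume $0<C<\infty$, which excludes only the useless and the noiseless channels. Throughout,
\[
\lambda=\ln4,\qquad A=\sqrt{2\lambda C}.
\]

\section{Mean Square Distortion}

Let $\mathcal Y$ denote all the channel outputs. The best estimator is $E[X\mid\mathcal Y]$, and its distortion is $D(t)=E[\var(X\mid\mathcal Y)]$. Set
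\[
U(t)=\sum_{k\ge1}4^{-k}e^{-Ct_k}.
\]
The following lemma contains all the probability needed for the main theorem. Proofs are collected in the Appendix.

\begin{lemma}\label{lem}
If $t_k=0$ for all $k>q$, then
\[
\tfrac1{12}\,4^{-q}\le D(t)\le U(t).
\]
\end{lemma}

\section{Efficient and Aurelian Policies}

\begin{definition}[\cite{VLBJ}]
A policy is \emph{efficient} for the budget $n$ if it minimizes $U(t)$ subject to $\sum_kt_k=n$.
\end{definition}

Since $U$ decreases in each $t_k$, an efficient policy also minimizes $U$ subject to $\sum_kt_k\le n$.

\begin{definition}
Let $\rho>0$ and let $q=\lfloor\sqrt{2n/\rho+1/4}-1/2\rfloor$, the largest integer with $\rho\,q(q+1)/2\le n$. The \emph{staircase of slope $\rho$} is the policy with budget $n$ given by
\[
t_k=\lfloor\rho(q+1-k)\rfloor\quad(k\le q),\qquad t_k=0\quad(k>q).
\]
The \emph{Aurelian policy} of \cite{VLBJ} is the staircase of slope $r=\lfloor\lambda/C\rfloor$. It is defined when $r\ge1$, that is, when $C\le\ln4$.
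\end{definition}

\begin{theorem}\label{main}
For each $n\ge1$, let $D_n^*$ be the distortion of any efficient policy. Then
\begin{equation}\label{eq:eff}
D_n^*\ge\frac1{48}\,e^{-A\sqrt n}\quad\text{for all }n,\qquad\text{and}\qquad
\lim_{n\to\infty}\frac{\ln D_n^*}{\sqrt n}=-A.
\end{equation}
When the Aurelian policy is defined, its distortion $D_n$ satisfies
\begin{equation}\label{eq:aur}
\limsup_{n\to\infty}\frac{\ln D_n}{\sqrt n}\le-A_2,\qquad A_2=\sqrt{2r}\,C.
\end{equation}
\end{theorem}

Inequality (\ref{eq:aur}) is Theorem~3 of \cite{VLBJ}. Theorem~2 there asserts that the limit in (\ref{eq:eff}) is at least $-A_1$, where
\[
A_1=\min\bigl\{\sqrt2\,(\lambda/C+1)B,\ \lambda\bigr\},\qquad B=E|\ell(Y)|,\qquad \ell=\ln(f_1/f_0),
\]
and $Y$ has density $(f_0+f_1)/2$.\footnote{This is the $B$ used in the proofs of \cite{VLBJ}. The formula displayed in their Theorem~1 has an extra $\exp(-\,\cdot\,)$ inside the expectation. With either reading, $A_1\le\ln4$.} Since (\ref{eq:eff}) evaluates the limit, it implies that assertion for every channel on which the assertion is true. To identify these channels, note that
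\[
e^{-C}\ge\int\min(f_0,f_1)\ge E\,e^{-|\ell(Y)|}\ge e^{-B}.
\]
Thus $B\ge C$, and the first entry of the minimum is at least $\sqrt2(\lambda+C)>\max(\lambda,A)$. Hence $A_1=\ln4$, and there are two cases.
\begin{itemize}
\item If $C\le\ln2$, then $A\le A_1$, and the printed bound follows from (\ref{eq:eff}).
\item If $C>\ln2$, then $A>A_1$, and the printed bound is false. For example, the binary symmetric channel with crossover probability $0.05$ has $C=-\frac12\ln0.19$, so $A\approx1.517$, whereas $\ln4\approx1.386$.
\end{itemize}
With $\max$ in place of $\min$, the printed bound follows from (\ref{eq:eff}) for every channel.

Dividing (\ref{eq:aur}) by the limit in (\ref{eq:eff}), and using $\lambda/C<r+1\le2r$, we can compare the two policies.

\begin{corollary}
If $C\le\ln4$, then
\[
\liminf_{n\to\infty}\frac{\ln D_n}{\ln D_n^*}\ge\frac{A_2}{A}=\sqrt{\frac{rC}{\lambda}}>\frac1{\sqrt2}.
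\]
\end{corollary}

This replaces Corollary~1 of \cite{VLBJ}, where the ratio $A_2/A_1$ that results from their two theorems is printed as $A_1/A_2$.

We add two complements, neither of which is used for Theorem~\ref{main}. The first, together with Lemma~\ref{lem}, recovers the auxiliary Theorem~1 of \cite{VLBJ}. The second shows that no dyadic policy has a better exponent than the efficient ones.

\begin{proposition}\label{prop}
{\rm(a)} Every policy satisfies $D(t)\ge\frac14\sum_{k\ge1}4^{-k}e^{-Bt_k}$, with the convention $\infty\cdot0=0$.

{\rm(b)} If $t^{(n)}$ is any policy with budget $n$, then $\liminf_{n\to\infty}n^{-1/2}\ln D(t^{(n)})\ge-A$.
\end{proposition}

\section{Non-Uniform Targets}

The lower bounds transfer to other priors by the reduction in \cite{VLBJ}. Suppose that the distribution function $F$ of $X$ is $\kappa$-Lipschitz, and apply the policy $t$ to the bits of the uniform variable $F(X)$. Then every estimator $\hat X$ satisfies
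\[
E[(\hat X-X)^2]\ge\kappa^{-2}E[(F(\hat X)-F(X))^2]\ge\kappa^{-2}D(t).
\]
For an efficient policy, the error is therefore at least $e^{-A\sqrt n}/(48\kappa^2)$.

\section{Conclusion}

The exponent of an efficient dyadic policy is determined by the depth at which it stops. One exchange bounds this depth, and one staircase gives the matching upper bound. Together they prove the main result of \cite{VLBJ} in the exact form $\ln D_n^*=-\sqrt{2Cn\ln4}+O(\ln n)$.

\begin{thebibliography}{9}
\bibitem{JFS} B.~Jedynak, P.~I. Frazier and R.~Sznitman, ``Twenty questions with noise: Bayes optimal policies for entropy loss,'' \emph{J. Appl. Probab.}, vol.~49, 2012.
\bibitem{VLBJ} E.~Variani, K.~Lahouel, A.~Bar-Hen and B.~Jedynak, ``Non-adaptive policies for 20 questions target localization,'' arXiv:1504.05996, 2015.
\bibitem{CSZH} H.~W. Chung, B.~M. Sadler, L.~Zheng and A.~O. Hero, ``Unequal error protection querying policies for the noisy 20 questions problem,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018; arXiv:1606.09233.
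\bibitem{Fox} B.~Fox, ``Discrete optimization via marginal analysis,'' \emph{Management Science}, vol.~13, 1966.
\bibitem{Chernoff} H.~Chernoff, ``A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations,'' \emph{Ann. Math. Statist.}, vol.~23, 1952.
\bibitem{HS} J.~J.~Y. Huang and P.~M. Schultheiss, ``Block quantization of correlated Gaussian random variables,'' \emph{IEEE Trans. Commun. Syst.}, vol.~11, 1963.
\end{thebibliography}

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem}}\label{app:dist}

The pairs consisting of a bit and its own outputs are independent. Hence the errors $X_k-E[X_k\mid\mathcal Y]$ are independent, bounded and centered, and
\begin{equation}\label{eq:dec}
D(t)=\sum_{k\ge1}4^{-k}v(t_k),
\end{equation}
where $v(m)$ is the expected posterior variance of a fair bit sent $m$ times. Since $v(0)=1/4$, the terms with $k>q$ add up to $4^{-q}/12$. This is the lower bound.

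For $m\ge1$, let $p_i=f_i^{\otimes m}$. The outputs have density $(p_0+p_1)/2$, and the posterior variance is $p_0p_1/(p_0+p_1)^2$. With $s$ a minimizer of $\phi$, the usual Chernoff estimate \cite{Chernoff} reads
\begin{equation}\label{eq:v}
v(m)=\frac12\int\frac{p_0p_1}{p_0+p_1}\le\int\min(p_0,p_1)\le\int_{\{p_0p_1>0\}}p_0^{1-s}p_1^s=\phi(s)^m=e^{-Cm}.
\end{equation}
As $v(0)\le1$ too, (\ref{eq:dec}) gives $D(t)\le U(t)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{main}: Lower Bound}\label{app:lower}

Let $t$ be efficient, let $q$ be the last index with $t_q\ge1$, and let $k<q$. Move one transmission from bit $q$ to bit $k$. The $k$-th term of $U$ falls by $(1-e^{-C})4^{-k}e^{-Ct_k}$, and the $q$-th term rises by $(1-e^{-C})4^{-q}e^{-C(t_q-1)}$. Since $U$ cannot decrease,
\[
4^{-k}e^{-Ct_k}\le4^{-q}e^{-C(t_q-1)}\le4^{-q},\qquad\text{so}\qquad Ct_k\ge\lambda(q-k).
\]
Summing over $k<q$ gives $Cn\ge\lambda q(q-1)/2\ge\lambda(q-1)^2/2$, that is, $\lambda(q-1)\le A\sqrt n$. By Lemma~\ref{lem},
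\[
D_n^*\ge\tfrac1{12}4^{-q}=\tfrac1{48}e^{-\lambda(q-1)}\ge\tfrac1{48}e^{-A\sqrt n}.
\]

\subsection{Proof of Theorem~\ref{main}: Upper Bounds}\label{app:upper}

Now let $t$ be the staircase of a fixed slope $\rho\le\lambda/C$, with its depth $q=\sqrt{2n/\rho}+O(1)$. For $k\le q$,
\[
\lambda k+Ct_k\ge\rho Ck+C\bigl(\rho(q-k)-1\bigr)=\rho Cq-C.
\]
The terms of $U(t)$ with $k>q$ add up to $4^{-q}/3\le e^{-\rho Cq}$. Therefore $U(t)\le(q+1)e^{C-\rho Cq}$, and
\[
\ln U(t)\le-C\sqrt{2\rho n}+O(\ln n).
\]
Taking $\rho=r$ and applying Lemma~\ref{lem} gives (\ref{eq:aur}). Next take $\rho=\lambda/C$. An efficient policy $t^*$ has $D(t^*)\le U(t^*)\le U(t)$, so $\ln D_n^*\le-A\sqrt n+O(\ln n)$. With the lower bound, this proves (\ref{eq:eff}). \hfill$\square$

\subsection{Proof of the Complements in Proposition~\ref{prop}}

(a) After outputs $Y_1,\dots,Y_m$, the posterior variance of a bit is
\[
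\frac{p_0p_1}{(p_0+p_1)^2}\ge\frac{\min(p_0,p_1)}{4\max(p_0,p_1)}\ge\frac14\exp\Bigl(-\sum_{j=1}^m|\ell(Y_j)|\Bigr).
\]
Each $Y_j$ has density $(f_0+f_1)/2$, so Jensen's inequality gives $v(m)\ge\frac14e^{-Bm}$. Substitute this in (\ref{eq:dec}).

\medskip\noindent
(b) We first bound $v(m)$ by the standard tilting argument for the converse in Chernoff's theorem \cite{Chernoff}. Let $s$ minimize $\phi$. On $\{f_0f_1>0\}$, define the probability density $g=e^Cf_0^{1-s}f_1^s$ and the functions $W_i=(i-s)\ell$ for $i=0,1$. On this set $f_i=e^{-C}g\,e^{W_i}$, and
\[
E_g\,e^{uW_i}=e^C\phi\bigl(s+u(i-s)\bigr)\in[1,\infty)\qquad(0<u\le1).
\]
As $u\downarrow0$, the quotient $(e^{uW_i}-1)/u$ decreases to $W_i$. Monotone convergence therefore gives $0\le E_gW_i<\infty$.

Fix $\varepsilon>0$ and put $b=C+\varepsilon$. By the law of large numbers, for large $m$ the two sums $\sum_{j\le m}W_i(y_j)$ are both at least $-\varepsilon m$ on a set of $g^{\otimes m}$-probability at least $1/2$. On that set, $\min(p_0,p_1)\ge e^{-bm}g^{\otimes m}$. The first equality in (\ref{eq:v}) then yields
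\[
v(m)\ge\frac14\int\min(p_0,p_1)\ge\frac18e^{-bm}.
\]
Every $v(m)$ is positive because $C<\infty$. So there is $a>0$ with $v(m)\ge ae^{-bm}$ for all $m\ge0$.

By (\ref{eq:dec}), any policy with budget $n\ge1$ now satisfies $\ln(a/D(t))\le\lambda k+bt_k$ for every $k$. As in classical bit allocation \cite{HS}, the mean of these exponents is controlled by the budget alone. Averaging over $1\le k\le K=\lceil\sqrt{2bn/\lambda}\,\rceil$ gives
\[
\ln\frac a{D(t)}\le\frac{\lambda(K+1)}2+\frac{bn}K\le\sqrt{2\lambda bn}+\lambda.
\]
Divide by $\sqrt n$, let $n\to\infty$, and then let $\varepsilon\to0$. \hfill$\square$

\end{document}
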